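\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Ew}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{Bayesian filtering from a known state is local on every graph,\\
with applications to sequential detection in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

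\begin{document}
\maketitle

\begin{abstract}
We study the posterior of a continuous-time Markov process on a network,
observed by local sensors in white noise. Suppose that the initial state is
known and that each node is either in equilibrium or subject to a single change
point. We show that the data within distance $r$ of a sensor then estimate its
current signal as well as all the data in the network, up to an average excess
squared error of order $1/r$. The bound holds on every finite graph and at
every noise level, and it does not depend on the size of the network. It needs
no mixing or weak coupling, and it covers Glauber dynamics at any temperature.
The proof rests on a conservation law, obtained by advancing the clock of one
node. For the continuous-time form of the multiple change point problem of
Amini and Nguyen, the bound is uniform in time. On every graph of bounded
degree, and at any fixed false alarm level, local stopping rules come
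arbitrarily close to the optimal average detection delay.
\end{abstract}

\section{Introduction}
Sequential Bayesian inference for $d$ hidden variables updates a probability
vector whose length is exponential in $d$. On a large network one has to
approximate, and one would like to know how much is lost. Amini and
Nguyen~\cite{AN-irf} took up this question for the detection of multiple change
points. They represented exact and approximate posterior updates as iterated
random functions, and proposed a mean-field recursion that costs $O(d)$ per
step on a tree. They proved that it converges after all the changes have
occurred, provided that the hazard rates satisfy $\sum_j(1-\rho_j)\le 1$. This
condition excludes rare changes, and the conclusion does not cover the period
in which alarms have to be raised. Their exact algorithm~\cite{AN-it} requires
a tree, and its cost per step grows with time. Its stopping rule is optimal to
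first order as the false alarm level vanishes, but for a single change point
the first-order delay is the same as if the network were ignored. They
suspected that strictly optimal rules are intractable on large networks. The
underlying question is whether a recursion of bounded cost per node can match
the exact posterior, and the best decisions based on it.

In this paper we show that in continuous time it can, to any prescribed
accuracy on average over the nodes. The reason is that the initial state is
known and the model is invariant under shifts of time. These two properties
yield a local conservation law. Summed over the network, the law equates the
filtering error, which decreases when data are added, with a quantity that
increases when data are added. Both must therefore be insensitive to distant
data. The argument uses nothing about the shape of the graph, and it also
applies to interacting dynamics in equilibrium.

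Earlier guarantees for approximate filters rely on mixing~\cite{BK}. The
dimension-free bounds of Rebeschini and van Handel~\cite{RvH-local} and of
Rimella and Whiteley~\cite{RW} assume weak dependence of Dobrushin type, and
outside that regime filters can undergo phase transitions~\cite{RvH-phase}.
For static problems, El Alaoui and Montanari~\cite{AM} proved that posterior
marginals are local on average on amenable graphs, for almost every amount of
side information. They also showed that this fails on random regular graphs.
On locally tree-like graphs, locality at all noise levels is known for special
models, such as the binary symmetric one~\cite{YP}. The closest idea to ours
comes from threshold saturation for spatially coupled systems~\cite{KRU}, where
a known boundary allows message passing to reach the optimal threshold. The
proofs in~\cite{DJM,YJNP} shift a density evolution profile and compute the
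change in a potential; the sliding method of~\cite{BN} is a related device. We
borrow the shift, with time as the direction of coupling. An arbitrary graph
has no density evolution or potential, so we shift a single node and work with
exact identities for the posterior.

Sections~\ref{sec:model} and~\ref{sec:theory} describe the model and state the
main theorem, together with examples that mark its limits.
Section~\ref{sec:cp} treats the change point problem. The main theorem is
proved in Section~\ref{sec:proof}, and a result on joint posteriors that is
needed for optimal stopping is proved in Section~\ref{sec:joint}. The
appendices contain the lower bounds and the passage to discrete time.

\section{Bayesian posterior updates on a network}\label{sec:model}
Let $V=\{1,\dots,d\}$. The hidden process $Z(t)=(Z_j(t))_{j\in V}$ takes values
in a product $S=\prod_j S_j$ of finite sets and has initial law $\mu$. Node $j$
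carries an independent Poisson clock of rate $\rho_j\in(0,\rho]$. When the
clock rings, $Z_j$ is redrawn from a distribution that may depend on the
current states of $j$ and of its neighbors in an \emph{interaction graph}. We
write $i\sim j$ for adjacency in this graph, $\Delta\ge1$ for a bound on its
degrees, and $P_j$ for the Markov matrix on $S$ that describes one ring at $j$.
Paths are right-continuous. The nodes are \emph{non-interacting} if the
interaction graph has no edges. Even then the sensors make them dependent under
the posterior.

There is a finite set $\Ec$ of sensors. Each sensor $e$ has a nonempty set of
nodes as its scope, and we write $j\in e$ for membership. Several sensors may
have the same scope. Sensor $e$ reports
\begin{align}\label{eq:obs}
  X_e(t)=\int_0^t H_e(s)\,ds+W_e(t),\qquad H_e(s):=h_e(Z(s)),
\end{align}
where $h_e:S\to\mathbb{R}$ depends only on the coordinates in the scope, and
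the $W_e$ are independent standard Brownian motions, independent of the hidden
process. Let $\kappa_e:=\max_{z,z'}(h_e(z)-h_e(z'))^2$, and let $\kappa>0$
satisfy
\begin{align*}
  \sum_{e\ni j}\kappa_e\le\kappa\qquad\text{for all } j\in V.
\end{align*}
Thus $\kappa$ bounds the total signal-to-noise ratio at a node. It may be
arbitrarily large. By convention, every pair $i\sim j$ is the scope of a
designated sensor, denoted $ij=ji$, with $h_{ij}=0$ if necessary.

For $A\subset\Ec$, let
\begin{align*}
  \Fc^A_T:=\sigma\big(Z(0);\ X_e(t),\ e\in A,\ t\le T\big).
\end{align*}
Note that the initial state is included. The law of $Z(T)$ given $\Fc_T^A$ is
computed recursively by the Wonham filter~\cite{Won}, the continuous-time form
of the iteration of prediction and Bayes updates studied in~\cite{AN-irf}.

Set $A(e,0):=\{e\}$, and let $A(e,r+1)$ consist of the sensors that share a
node with some sensor in $A(e,r)$. We compare the exact filter with the filter
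that uses only $A(e,r)$:
\begin{align}\label{eq:gap}
  \Gap(r,T):=\frac1d\sum_{e\in\Ec}
  \ex\Big(\ex\big[H_e(T)\,\big|\,\Fc_T^{\Ec}\big]
  -\ex\big[H_e(T)\,\big|\,\Fc_T^{A(e,r)}\big]\Big)^2 .
\end{align}
By orthogonality, this is the excess mean squared error per node caused by
ignoring distant data.

\section{General locality theory}\label{sec:theory}
We consider two kinds of nodes.
\begin{itemize}
\item Node $j$ is an \emph{equilibrium node} if $\mu P_j=\mu$.
\item Node $j$ is a \emph{change point node} if it has no neighbors in the
interaction graph, $S_j=\{0,1\}$, $Z_j(0)=0$, every ring sets $Z_j$ to $1$, and
$h_e$ is constant on $\{z:z_j=1\}$ for each $e\ni j$.
\end{itemize}
The last requirement says that a sensor enters its post-change regime as soon
as node $j$ changes.

\begin{thm}\label{thm:main}
Assume that every node is an equilibrium node or a change point node. Then, for
all $T>0$ and all integers $r\ge0$,
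\begin{align}\label{eq:main}
  \Gap(r,T)\le\frac{\kappa M}{r+1},
\end{align}
where one may take
\begin{enumerate}[(a)]
\item $M=C(1+\kappa T)\exp(3\Delta^2\rho T)$ in general, with $C$ an absolute
constant;
\item $M=3\big(1+(\kappa+\rho)T\big)$ if the nodes are non-interacting;
\item $M=4\sqrt{1+\kappa/\rho_{\min}}$ if all nodes are change point nodes,
where $\rho_{\min}:=\min_j\rho_j$.
\end{enumerate}
\end{thm}

Section~\ref{sec:proof} contains the proof. No parameter has to be small, and
the bounds do not involve $d$, the sizes of the state spaces or the sizes of
the scopes. They are averages over the network, so they allow a small fraction
of exceptional sensors. Before turning to change points, we illustrate
part~(a).

\begin{exa}\label{ex:glauber}
Let $\mu$ be a Gibbs measure with nearest-neighbor interactions on a graph of
bounded degree, such as an Ising, Potts or spin glass model. Let $Z$ be its
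Glauber dynamics started from $\mu$, observed through arbitrary local
functions $h_e$. Every node is an equilibrium node, so~\eqref{eq:main} holds
with a constant that does not depend on the temperature. The graph may be an
expander with many short cycles, and the dynamics may need a time exponential
in $d$ to mix.
\end{exa}

For interacting nodes, the filter based on $A(e,r)$ still involves the whole
prior. This is easily remedied.

\begin{cor}\label{cor:alg}
Fix $T$, $\eps>0$, $\rho$, $\kappa$, and bounds on $|S_j|$, on the sizes of the
scopes and on the number of sensors per node. For every such network satisfying
the assumption of Theorem~\ref{thm:main}, there are $O(d)$ Wonham filters of
bounded dimension whose estimates of $(H_e(t))_{e\in\Ec}$ have excess mean
squared error at most $\eps d$ at each time $t\le T$.
\end{cor}

\begin{proof}
Choose $r$ by Theorem~\ref{thm:main}. For each $e$, let $U$ be the union of the
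scopes in $A(e,r)$. Use the filter of the model in which all nodes at
interaction distance more than $R$ from $U$ are frozen. Under the natural
coupling, the two models agree on $U$ during $[0,T]$ unless $R$ nodes forming a
path that ends in $U$ ring in order. This has probability at most
$\eta:=|U|(\Delta\rho T)^R/R!$. Joint laws at total variation distance $\eta$
give conditional means of a bounded variable at $L^1$ distance $O(\eta)$, so it
suffices to take $R$ large.
\end{proof}

Part~(b) says that a radius proportional to the elapsed time is enough. The
next result shows that this order is necessary, and that the hypotheses cannot
simply be omitted. It is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
\begin{enumerate}[(i)]
\item For every $r$ there are a network of non-interacting equilibrium nodes
with $\rho=1$ and $\kappa=512$, and a time $T\le12(r+2)$, such that
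$\Gap(r,T)\ge16$.
\item Make any one of the following modifications: remove $Z(0)$ from
$\Fc_T^A$, drop the assumption on the nodes, or let time be discrete. Then
there are constants $c,C>0$ such that, for every $r$, some network of
non-interacting nodes with pairwise sensors has $\Gap(r,T)\ge c$, although
$\kappa$, $\rho$, $T$ and the number of sensors per node are at most $C$.
\end{enumerate}
\end{prop}

In particular, Theorem~\ref{thm:main} covers models whose filters have no decay
of correlations that is uniform in time.

\section{Application to the multiple change point problem}\label{sec:cp}
We use the model of~\cite{AN-it,AN-irf}, in continuous time and with changes in
a Gaussian mean. Section~\ref{sec:discrete} returns to discrete time and other
densities. Let $G=(V,E)$ be any graph. Node $j$ has an independent exponential
change point $\lambda_j$ of rate $\rho_j$, and $Z_j(t):=1\{\lambda_j\le t\}$.
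There is a private sensor at each node and a shared sensor on each edge, with
\begin{align*}
  h_j(z)=\sqrt{\kappa_j}\,z_j,\qquad
  h_{ij}(z)=\sqrt{\kappa_{ij}}\,(z_i\vee z_j).
\end{align*}
A shared stream therefore changes at time $\lambda_i\wedge\lambda_j$. All nodes
are change point nodes, and the initial state is known automatically. Write
$\Fc_t:=\Fc_t^{\Ec}$ and $\gamma_j(t):=\pr(\lambda_j\le t\mid\Fc_t)$.

\subsection{The local filter}
Let $B(j,r)$ be the ball of radius $r$ around $j$ in $G$. Let $\Fc_t^{j,r}$ be
generated by the data, up to time $t$, of the sensors whose scopes lie in this
ball, and put
\begin{align*}
  \gamma_j^r(t):=\pr(\lambda_j\le t\mid\Fc_t^{j,r}).
\end{align*}
To compute it, node $j$ keeps a vector $u_t$ indexed by $\{0,1\}^{B(j,r)}$. It
starts from the point mass at the zero configuration and evolves by
\begin{align}\label{eq:wonham}
  du_t(z)=(u_tQ)(z)\,dt+u_t(z)\sum_{e\subset B(j,r)}h_e(z)\,dX_e(t),
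  \qquad
  \gamma_j^r(t)=\frac{\sum_z z_ju_t(z)}{\sum_z u_t(z)},
\end{align}
where $Q$ is the generator of $Z_{B(j,r)}$. On a graph of bounded degree, the
dimension of this recursion depends on neither $d$ nor $t$, although it grows
quickly with $r$. Since $\gamma_j^r$ is a true conditional probability,
stopping when it reaches $1-\alpha$ has false alarm probability at most
$\alpha$, for every $r$.

If $e$ is the private sensor of $j$, all scopes in $A(e,r)$ lie in $B(j,r)$.
Hence Theorem~\ref{thm:main}(c) gives the following bound, which holds before,
between and after the changes.

\begin{cor}\label{cor:cp}
For every graph $G$, all parameter values, and all $r\ge0$,
\begin{align}\label{eq:cp}
  \sup_{t\ge0}\ \frac1d\sum_{j\in V}\kappa_j\,
  \ex\big(\gamma_j(t)-\gamma_j^r(t)\big)^2
  \le\frac{4\kappa\sqrt{1+\kappa/\rho_{\min}}}{r+1}.
\end{align}
\end{cor}

On a vertex-transitive network all the terms are equal, and the bound holds at
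each node. If $G$ has girth greater than $2r+1$, then $\gamma_j^r$ is also the
output of $r$ rounds of sum-product.

\subsection{Optimality of local stopping rules}\label{sec:stop}
Let $\Nc(K)$ be the class of change point networks, of any size, with degrees
at most $K$, with $\rho_j,\kappa_j\in[1/K,K]$, and with $\kappa_{ij}\le K$.
Define the optimal delay
\begin{align*}
  D_j(\alpha):=\inf\big\{\ex(\tau-\lambda_j)_+:\ \pr(\tau<\lambda_j)\le\alpha\big\},
\end{align*}
where $\tau$ ranges over all stopping times of $(\Fc_t)$. Define
$D_j^r(\alpha)$ in the same way with $(\Fc^{j,r}_t)$. In both cases, a rule may
use an independent random number drawn at time zero.

An optimal rule need not be a threshold on $\gamma_j$, because the value of
waiting depends on which shared streams are still informative. We therefore
need joint posteriors as well. For $r\ge\ell$, let $y_{j,\ell}(t)$ and
$y^r_{j,\ell}(t)$ be the laws of $Z_{B(j,\ell)}(t)$ given $\Fc_t$ and given
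$\Fc_t^{j,r}$, respectively.

\begin{prop}\label{prop:joint}
For all $K$, $\ell$ and $t>0$,
\begin{align*}
  \lim_{r\to\infty}\ \sup_{\Nc(K)}\ \frac1d\sum_{j\in V}
  \ex\big\|y_{j,\ell}(t)-y^r_{j,\ell}(t)\big\|_1=0 .
\end{align*}
\end{prop}

We defer the proof to Section~\ref{sec:joint} and state our main result on
detection.

\begin{thm}\label{thm:stop}
For all $K$, $\alpha\in(0,1)$ and $\eps>0$, there is a radius $r$ such that
every network in $\Nc(K)$ satisfies
\begin{align*}
  0\le\frac1d\sum_{j\in V}\big(D^r_j(\alpha)-D_j(\alpha)\big)\le\eps .
\end{align*}
\end{thm}

\begin{proof}
The first inequality is clear. Call a family of nonnegative numbers $a_j^r$
\emph{negligible} if $\sup_{\Nc(K)}d^{-1}\sum_ja_j^r\to0$ as $r\to\infty$. We
often omit the index $j$.

We first pass to Bayes risks. For $\beta\ge0$, let $\Rc(\beta)$ and
$\Rc^r(\beta)$ be the infima of
$\beta\,\pr(\tau<\lambda)+\ex(\tau-\lambda)_+$ over global and local rules.
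Randomization does not change these infima. It does make $D^r$ convex, and a
deterministic rule shows that $D^r(\alpha/2)\le K\log(2/\alpha)$. So $D^r$ has
a subgradient $-\beta$ at $\alpha$ with
$0\le\beta\le\beta_0:=2K\alpha^{-1}\log(2/\alpha)$. For this $\beta$ we have
$\Rc^r(\beta)\ge D^r(\alpha)+\beta\alpha$, while
$\Rc(\beta)\le D(\alpha)+\beta\alpha$. Hence
\begin{align*}
  D^r(\alpha)-D(\alpha)\le\sup_{0\le\beta\le\beta_0}
  \big[\Rc^r(\beta)-\Rc(\beta)\big].
\end{align*}
Both risks are $1$-Lipschitz in $\beta$. Using a finite net, it is enough to
show that $\Rc^r(\beta)-\Rc(\beta)$ is negligible for each fixed $\beta$.

Next we discretize time. Let $t_k:=k\eta$ for $1\le k\le m$. Rounding a rule up
to this grid, and stopping at $t_m$ at the latest, increases its risk by at
most $\eta+\beta\exp(-t_m/K)$. We may therefore restrict both classes of rules
to a fixed grid. The global optimal risk is then $\ex U_1$, where backward
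induction~\cite{Shi} gives
\begin{gather*}
  C_k:=\beta\big(1-\gamma(t_k)\big)+\int_0^{t_k}\gamma(s)\,ds,\\
  U_m:=C_m,\qquad U_k:=\min\big\{C_k,\ \ex[U_{k+1}\mid\Fc_{t_k}]\big\}.
\end{gather*}
The local optimal risk is $\ex U_1^r$, defined in the same way from $\gamma^r$
and $\Fc^{j,r}$. All these variables lie in $[0,\beta+t_m]$. By
Corollary~\ref{cor:cp}, $\ex|C_k-C_k^r|$ is negligible for every $k$.

We show by backward induction that $\ex|U_k-U_k^r|$ is negligible. Assume this
for $k+1$, and fix $\ell\le r$. The variable $U_{k+1}^\ell$ is a function of
the data in $B(j,\ell)$. Given the past at time $t_k$, the law of the future
increments of these data depends only on $Z_{B(j,\ell)}(t_k)$. The conditional
means of $U^\ell_{k+1}$ given $\Fc_{t_k}$ and given $\Fc^{j,r}_{t_k}$ are
therefore integrals of the same bounded random function against
$y_{j,\ell}(t_k)$ and $y^r_{j,\ell}(t_k)$. It follows that
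\begin{align*}
  \ex|U_k-U_k^r|\le{}&\ex|C_k-C_k^r|+\ex|U_{k+1}-U^r_{k+1}|
  +2\,\ex|U_{k+1}-U^\ell_{k+1}|\\
  &+(\beta+t_m)\,\ex\big\|y_{j,\ell}(t_k)-y^r_{j,\ell}(t_k)\big\|_1 .
\end{align*}
Average over $j$ and take the supremum over $\Nc(K)$. Let $r\to\infty$, using
Proposition~\ref{prop:joint}, and then let $\ell\to\infty$. This completes the
induction and the proof.
\end{proof}

The level $\alpha$ is fixed in this theorem. The shared streams, which
disappear from the first-order delay formula of~\cite{AN-it} for a single
change point, are thus fully accounted for. We have not tried to make the
radius explicit.

\subsection{Discrete time}\label{sec:discrete}
In view of Proposition~\ref{prop:lower}(ii), we consider the discrete-time
model of~\cite{AN-irf} with small steps. Fix $T$, let $\delta=T/N$, and take a
network in $\Nc(K)$. The change points $\lceil\lambda_j/\delta\rceil$ are
geometric. At step $n$, sensor $e$ draws an observation $X_e^n$ from a density
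$f_e$ or $g_e$, according as $Z_e^n:=\max_{j\in e}Z_j(n\delta)$ equals $1$ or
$0$. Let $\phi_e(p)$ be the mutual information between a Bernoulli$(p)$ state
and one such observation. We assume that
\begin{align}\label{eq:weak}
  \sup_{p\in[0,1]}\big|\phi_e(p)-\tfrac12\kappa_e\delta\,p(1-p)\big|
  \le\delta\,w(\delta)\qquad\text{for all } e,
\end{align}
where $w(\delta)\to0$ as $\delta\to0$. This holds for unit-variance Gaussians
whose means differ by $\sqrt{\kappa_e\delta}$. By Taylor expansion, it also
holds if $\|\log(f_e/g_e)\|_\infty=O(\sqrt\delta)$ and
$\KL(f_e\|g_e)=\kappa_e\delta/2$. Let $\gamma_j[n]$ and $\gamma_j^r[n]$ be the
posterior probabilities of $Z_j(n\delta)=1$ after $n$ steps, based on all
sensors and on those in $B(j,r)$.

\begin{prop}\label{prop:discrete}
Under~\eqref{eq:weak},
\begin{align*}
  \frac1{Nd}\sum_{n=0}^{N-1}\sum_{j\in V}\kappa_j\,
  \ex\big(\gamma_j[n]-\gamma^r_j[n]\big)^2
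  \le\frac{4\kappa\sqrt{1+\kappa/\rho_{\min}}}{r+1}+o(1)
\end{align*}
as $\delta\to0$. For fixed $K$, $T$, $r$ and $w$, the $o(1)$ term is uniform
over $\Nc(K)$.
\end{prop}

In particular, the step size need not shrink as the network grows. The proof is
in Appendix~\ref{app:discrete}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $T$. We attach an independent uniform mark to every ring, so that the new
state is a function of the mark and of the local configuration. Let $\ex_z$
denote expectation for the process started at $z\in S$.

A \emph{drift} is a measurable family $g=(g_e(t))_{e\in\Ec,\,t\le T}$ with
$g_e(t)$ in the convex hull of the range of $h_e$. Put
$\|g\|^2:=\sum_e\int_0^Tg_e^2$ and $\|g\|_1:=\sum_e\int_0^T|g_e|$. We write
$\Ew_g$ for the average over $W$ alone when the data are $X=\int g+W$, with
everything else held fixed. In particular, $\Ew_H$ is the conditional
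expectation given the initial state, the rings and the marks.

For $A\subset\Ec$, the likelihood and the smoother are
\begin{gather}
  \Lambda_A(H,x):=\exp\sum_{e\in A}
  \Big(\int_0^TH_e\,dx_e-\frac12\int_0^TH_e^2\,dt\Big),\notag\\
  \Hh_e^A(t):=\ex[H_e(t)\mid\Fc_T^A]
  =\frac{\ex_z[H_e(t)\Lambda_A(H,x)]}{\ex_z[\Lambda_A(H,x)]}
  \bigg|_{z=Z(0),\,x=X}.\label{eq:bayes}
\end{gather}
The number of jumps of $H$ is at most the number of rings in $[0,T]$, which is
Poisson. So the ratio in~\eqref{eq:bayes} is defined for every continuous path
$x$, and we always use this version. It is continuous in $t$, since the
posterior gives no mass to a ring at a fixed time. Its total variation in $t$
is at most a constant times the posterior mean number of rings, and is
therefore integrable.

Let $\Pw_z^A$ be the law of $X_A=(X_e)_{e\in A}$ on $[0,T]$ when the process
starts at $z$. Let $F_z^A(g)$ be the Kullback--Leibler divergence of the law of
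$X_A$ under the deterministic drift $g$ from $\Pw_z^A$. Let $H^{t,j}$ be the
signal obtained by inserting an extra ring of $j$ at time $t$, with a fresh
mark. Similarly, $H^{t,ji}$ is obtained by inserting a ring of $j$ followed
immediately by a ring of $i$. Define
\begin{align*}
  R_e(A)&:=\tfrac12\,\ex\big(H_e(T)-\Hh_e^A(T)\big)^2,\\
  J_{je}(A)&:=\ex\sum_{s}\Big[\tfrac12H_e(s)^2-\tfrac12H_e(s-)^2
     -\Hh^A_e(s)\big(H_e(s)-H_e(s-)\big)\Big],\qquad j\in e,\\
  K_{ji}(A)&:=\rho_i\rho_j\int_0^T
     \ex\Big[F^A_{Z(0)}(H^{t,ji})-F^A_{Z(0)}(H^{t,ij})\Big]dt,\qquad i\sim j,
\end{align*}
where $s$ runs over the rings of $j$ in $[0,T]$. We regard $J_{je}$ as a flow
from node $j$ to sensor $e$, and $K_{ji}=-K_{ij}$ as a flow between nodes. The
next two lemmas form the conservation law.

\begin{lem}\label{lem:sensor}
For every $e$ and $A$, we have $\sum_{j\in e}J_{je}(A)=R_e(A)$.
\end{lem}

\begin{lem}\label{lem:node}
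Let $j$ be an equilibrium node or a change point node. On the sets $A$ that
contain all sensors $e\ni j$, the outflow
\begin{align*}
  L_j(A):=\sum_{e\ni j}J_{je}(A)+\sum_{i\sim j}K_{ji}(A)
\end{align*}
is nondecreasing under inclusion.
\end{lem}

Neighboring local filters use different sets of data, so their flows do not
match exactly. Two further lemmas control the mismatch.

\begin{lem}\label{lem:mart}
Let $A_0\subset A_1\subset\cdots$ be sets of sensors, let $f\in\Ec$ and
$s\le T$, and let $\varphi$ be the sum of
$\Hh_f^{A_{k+1}}(s)-\Hh_f^{A_k}(s)$ over any fixed finite set of indices $k$.
Then $\ex\varphi^2\le\var H_f(s)$. Moreover, if $g$ is a random drift and
$(Z,g)$ is independent of $W$, then
\begin{align}\label{eq:tilt}
  \Big(\ex\big(\Ew_g|\varphi|\big)^2\Big)^{1/2}
  \le9\sqrt{\kappa_f}\,\Big(1+\big(\ex\|g-H\|^4\big)^{1/2}\Big).
\end{align}
\end{lem}

\begin{lem}\label{lem:trace}
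Suppose that the nodes are non-interacting. Let $s_1<s_2<\cdots$ be the rings
of $j$, and put $s_0:=0$. Let $\psi(t)\ge0$ be a bounded measurable function of
$t$, $Z(0)$ and the data on $[0,T]$, with $\psi(t)=0$ for $t>T$. Then, for
$k\ge1$,
\begin{align*}
  \ex\,\psi(s_k)\le\Big(3(\kappa+\rho_j)\,\pr(s_{k-1}\le T)\;
  \ex\int_{s_{k-1}}^{s_{k+1}}\psi(t)^2\,dt\Big)^{1/2}.
\end{align*}
\end{lem}

The lemmas are proved in Sections~\ref{sec:l1}--\ref{sec:l4}. We first record
how $F=F_z^A$ depends on the drift. By the Cameron--Martin formula,
\begin{align*}
  F(g)=\frac12\sum_{e\in A}\int_0^Tg_e^2\,dt-\Ew_g\Psi(X),
  \qquad\Psi(x):=\log\ex_z\Lambda_A(H,x).
\end{align*}
Adding $\int u$ to $x$ multiplies $\Lambda_A(H,x)$ by
$\exp\sum_{e\in A}\int H_eu_e\,dt$. The exponent is $O(\|u\|_1)$, so
Hoeffding's lemma under the posterior gives
\begin{align}\label{eq:expand}
  F(g+u)-F(g)=\sum_{e\in A}\int_0^T
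  \Big[\tfrac12(g_e+u_e)^2-\tfrac12g_e^2-u_e\,\Ew_g\Hh_e^A\Big]dt
  +O(\|u\|_1^2).
\end{align}
The implied constant depends on the network, but it is used only to take
derivatives. In particular, for drifts $g,g'$ and $g^v:=g+v(g'-g)$,
\begin{align}\label{eq:segment}
  F(g')-F(g)=\int_0^1\sum_{f\in A}\int_0^T
  (g'_f-g_f)\,\Ew_{g^v}\big[g^v_f-\Hh_f^A\big]\,ds\,dv .
\end{align}
Thus $F$ is bounded on drifts and Lipschitz for $\|\cdot\|_1$.

\medskip\noindent\emph{Balancing the flows.}
Put $A(j,l):=\bigcup_{e\ni j}A(e,l)$. For $j\in e$, the neighborhoods
interlace:
\begin{align}\label{eq:chain}
  A(e,0)\subset A(j,0)\subset A(e,1)\subset A(j,1)\subset\cdots .
\end{align}
By Lemma~\ref{lem:sensor}, and since the $K$ terms cancel in pairs,
\begin{align*}
  \sum_eR_e(A(e,l))=\sum_j\Big[\sum_{e\ni j}J_{je}(A(e,l))
  +\sum_{i\sim j}K_{ji}(A(ij,l))\Big].
\end{align*}
For the same reasons, $\sum_eR_e(\Ec)=\sum_jL_j(\Ec)$. If every set in the
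$j$th bracket is replaced by $A(j,l)$, the bracket becomes $L_j(A(j,l))$, which
is at most $L_j(\Ec)$ by Lemma~\ref{lem:node}. We now add up the cost of this
replacement over $l=0,\dots,r$. For a function $\Phi$ of a set of sensors,
write
\begin{align*}
  \nabla_{j,e}\Phi:=\sum_{l=0}^r\big[\Phi(A(j,l))-\Phi(A(e,l))\big].
\end{align*}
The difference $\sum_e[R_e(A(e,l))-R_e(\Ec)]$ equals $\frac d2\Gap(l,T)$, which
is nonincreasing in $l$. Therefore
\begin{align}\label{eq:master}
  \frac{(r+1)d}2\,\Gap(r,T)\le\sum_j b_j,\qquad
  b_j:=-\sum_{e\ni j}\nabla_{j,e}J_{je}-\sum_{i\sim j}\nabla_{j,ij}K_{ji}.
\end{align}
It remains to show that $b_j\le\kappa M/2$, whatever the value of $r$. Put
$\varphi_{je}(t):=\nabla_{j,e}\Hh_e(t)$. By~\eqref{eq:chain},
Lemma~\ref{lem:mart} applies to it. By the definition of $J_{je}$,
\begin{align}\label{eq:Jdiff}
  -\nabla_{j,e}J_{je}=\ex\sum_s\varphi_{je}(s)\big(H_e(s)-H_e(s-)\big).
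\end{align}

\medskip\noindent\emph{Parts (b) and (c).}
Here there are no $K$ terms. Let
$\psi:=(\sum_{e\ni j}\varphi_{je}^2)^{1/2}$ on $[0,T]$, and $\psi:=0$
afterwards. By~\eqref{eq:Jdiff}, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:mart},
\begin{align*}
  b_j\le\sqrt\kappa\sum_{k\ge1}\ex\,\psi(s_k),\qquad
  \ex\,\psi(t)^2\le\sum_{e\ni j}\var H_e(t)\le\frac\kappa4 .
\end{align*}
The intervals $(s_{k-1},s_{k+1})$ cover each point at most twice, and
$\sum_{k\ge1}\pr(s_{k-1}\le T)=1+\rho_jT$. Lemma~\ref{lem:trace} and the
Cauchy--Schwarz inequality in $k$ give
\begin{align*}
  b_j\le\sqrt\kappa\,\big(3(\kappa+\rho)(1+\rho T)\,\kappa T/2\big)^{1/2}
  \le\tfrac32\kappa\big(1+(\kappa+\rho)T\big),
\end{align*}
which proves (b). For a change point node, only the first ring contributes
to~\eqref{eq:Jdiff}. After that ring $H_e$ equals a fixed constant, so
$\var H_e(t)\le\kappa_e\exp(-\rho_jt)$ and
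$\ex\int\psi^2\le\kappa/\rho_j$. Hence
$b_j\le\kappa\sqrt{3(1+\kappa/\rho_j)}$, which proves (c).

\medskip\noindent\emph{Part (a).}
Fix $j$, and let $i=j$ or $i\sim j$. Let $\Dc$ be the set of endpoints of
self-avoiding paths $a_0,\dots,a_n$ in the interaction graph, $n\ge0$, such
that $a_0\in\{i,j\}$ and $a_1,\dots,a_n$ have rings in this order during
$[0,T]$. Inserting rings at $i$ and $j$ can affect only the nodes in $\Dc$.
There are at most $2\Delta^n$ paths of length $n$, and each qualifies with
probability at most $(\rho T)^n/n!$. Since
$\sum_nx^n/\sqrt{n!}\le\sqrt2\exp(x^2)$, Minkowski's inequality gives
\begin{align}\label{eq:cone}
  \big(\ex|\Dc|^2\big)^{1/2}\le\sum_{a\in V}\pr(a\in\Dc)^{1/2}
  \le\Sigma:=3\exp(\Delta^2\rho T).
\end{align}
Any convex combination $g$ of signals with such insertions satisfies
$\|g-H\|^2\le\kappa T|\Dc|$. For these drifts, the right side
of~\eqref{eq:tilt} is at most $9\sqrt{\kappa_f}\,(1+\kappa T)\Sigma$.

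Applying Mecke's formula~\cite[Chapter~4]{LP} to~\eqref{eq:Jdiff}, we obtain
\begin{align}\label{eq:Jbound}
  \sum_{e\ni j}|\nabla_{j,e}J_{je}|
  \le\rho\sum_{e\ni j}\sqrt{\kappa_e}\int_0^T
  \ex\,\Ew_{H^{t,j}}|\varphi_{je}(t)|\,dt
  \le9\rho T\kappa(1+\kappa T)\Sigma .
\end{align}

For the $K$ terms, use~\eqref{eq:segment} with $g=H^{t,ij}$ and $g'=H^{t,ji}$.
We must apply $\nabla_{j,ij}$ to
\begin{align*}
  A\mapsto1\{f\in A\}\big(g_f^v(s)-\Hh_f^A(s)\big).
\end{align*}
The terms with $f\notin A(j,l)$ vanish. At most one $l$ has
$f\in A(j,l)\setminus A(ij,l)$, and that term is at most $\sqrt{\kappa_f}$ in
absolute value. The remaining terms add up to $-\varphi$, with $\varphi$ as in
Lemma~\ref{lem:mart}. Also, $|g'_f-g_f|\le\sqrt{\kappa_f}$, and $g_f'=g_f$
unless the scope of $f$ meets $\Dc$. The Cauchy--Schwarz inequality,
\eqref{eq:tilt} and~\eqref{eq:cone} now give
\begin{align}
  |\nabla_{j,ij}K_{ji}|
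  &\le10\rho^2T^2(1+\kappa T)\Sigma\sum_f\kappa_f\,
  \pr(f\text{ meets }\Dc)^{1/2}\notag\\
  &\le10\rho^2T^2\kappa(1+\kappa T)\Sigma^2.\label{eq:Kbound}
\end{align}
Both $\rho T$ and $\Delta\rho^2T^2/2$ are at most $\exp(\Delta^2\rho T)$.
Inserting~\eqref{eq:Jbound} and~\eqref{eq:Kbound} in~\eqref{eq:master}
proves~(a). \qed

\subsection{Proof of Lemma~\ref{lem:sensor}}\label{sec:l1}
Write $\Hh=\Hh_e^A$. The function $H_e$ is piecewise constant, and $\Hh$ is
continuous and of bounded variation. Since the initial state is known,
$\Hh(0)=H_e(0)$. The chain rule gives
\begin{align*}
  \tfrac12\big(H_e(T)-\Hh(T)\big)^2
  ={}&\sum_{s\le T}\Big[\tfrac12H_e(s)^2-\tfrac12H_e(s-)^2
  -\Hh(s)\big(H_e(s)-H_e(s-)\big)\Big]\\
  &-\int_0^T\big(H_e(t)-\Hh(t)\big)\,d\Hh(t).
\end{align*}
Almost surely, each jump of $H_e$ is a ring of exactly one $j\in e$. So the sum
has expectation $\sum_{j\in e}J_{je}(A)$. The measure $d\Hh$ is
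$\Fc_T^A$-measurable with integrable total variation, and $H_e(t)-\Hh(t)$ has
posterior mean zero for every $t$. By Fubini's theorem under the posterior, the
integral has expectation zero. \qed

\subsection{Proof of Lemma~\ref{lem:node}}\label{sec:l2}
Let $I_z(A)$ be the mutual information between the path $Z$ and $X_A$ when the
process starts at $z$. We claim that
\begin{align}\label{eq:ward}
  L_j(A)=\rho_j\sum_{z,z'}\mu(z)P_j(z,z')
  \Big[\KL\big(\Pw^A_{z'}\,\big\|\,\Pw^A_z\big)+I_{z'}(A)-I_z(A)\Big].
\end{align}
Fix $z$ and write $F=F_z^A$. Advance the clock of $j$ by $\delta\in(0,1)$: move
each of its rings from time $s$ to time $(s-\delta)_+$, keeping the marks, and
execute the rings that land at zero in their original order. Let $H^\delta$ be
the resulting signal. We differentiate $\ex_zF(H^\delta)$ at $\delta=0$ in two
ways.

\medskip\noindent\emph{In distribution.}
The rings that do not land at zero again form a Poisson process, independent of
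those that do. Hence $H^\delta$ is distributed as the signal of the original
process, started from the random state obtained by applying $P_j$ to $z$ a
Poisson$(\rho_j\delta)$ number of times. The chain rule for relative entropy
gives $\ex_{z'}F(H)=I_{z'}(A)+\KL(\Pw_{z'}^A\|\Pw_z^A)$. So the derivative,
averaged over $z\sim\mu$, is the right side of~\eqref{eq:ward}.

\medskip\noindent\emph{Along paths.}
Call $(s',s)$ a crossing if $s\le T+\delta$ is a ring of $j$, $s'$ is a ring of
some $i\sim j$, and $s-\delta\le s'<s$. Let $\Xi$ be the number of crossings.

If $\Xi=0$, every relevant ring sees the same local configuration as before. On
$[0,T]$, the shift then replaces $Z_j(t)$ by $Z_j(t+\delta)$ and leaves the
other nodes unchanged. Almost surely, for all small $\delta$, we have $\Xi=0$
and
\begin{align*}
  H^\delta-H=\sum_s\big(H(s)-H(s-)\big)1_{[s-\delta,s)},
\end{align*}
where $s$ runs over the rings of $j$ in $[0,T]$. On $\{\Xi=0\}$, the ratio
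$|F(H^\delta)-F(H)|/\delta$ is at most a constant times the number of rings of
$j$ in $[0,T+1]$. Use~\eqref{eq:expand}, the continuity of $\Ew_H\Hh_e^A$ in
time, and dominated convergence. After averaging over $z\sim\mu$, the event
$\{\Xi=0\}$ contributes $\sum_{e\ni j}J_{je}(A)$ to the derivative.

Since $F$ is bounded and $\ex\,\Xi(\Xi-1)=O(\delta^2)$, the contribution of
$\{\Xi\ge1\}$ to $\ex_z[F(H^\delta)-F(H)]$ is
$\ex_z[\Xi\,(F(H^\delta)-F(H))]+O(\delta^2)$. By the multivariate Mecke
formula, this expectation equals
\begin{align*}
  \sum_{i\sim j}\rho_i\rho_j\int_0^{T+\delta}\int_{(t-\delta)_+}^t
  \ex_z^{s',t}\big[F(H^\delta)-F(H)\big]\,ds'\,dt,
\end{align*}
where $\ex_z^{s',t}$ indicates that a ring of $i$ at $s'$ and a ring of $j$ at
$t$ have been inserted. Fix $t\in(0,T)$. Almost surely, for small $\delta$,
these two rings form the only crossing, and the shift reverses their order.
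Thus $H$ and $H^\delta$ converge in $\|\cdot\|_1$ to $H^{t,ij}$ and $H^{t,ji}$,
uniformly in $s'$. By bounded convergence, and after averaging over $z$, this
part of the derivative is $\sum_{i\sim j}K_{ji}(A)$. This
proves~\eqref{eq:ward}.

\medskip\noindent\emph{Monotonicity.}
The divergence in~\eqref{eq:ward} is nondecreasing in $A$, by data processing.
For an equilibrium node, the mutual informations cancel because $\mu P_j=\mu$.

For a change point node, $z'$ is $z$ with $z_j$ switched from $0$ to $1$. Let
$A_0$ be the set of sensors containing $j$, and let $A_1:=A\setminus A_0$. The
joint law of the other nodes and $X_{A_1}$ is the same from $z$ as from $z'$.
From $z'$, the sensors in $A_0$ have constant drift and carry no information.
Hence, with all informations on the right computed from $z$,
\begin{align*}
  I_{z'}(A)-I_z(A)=-I(Z;X_{A_0}\mid X_{A_1})
  =I(X_{A_0};X_{A_1})-I(Z;X_{A_0}).
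\end{align*}
The second equality uses the conditional independence of the sensors given $Z$.
The last expression is nondecreasing in $A_1$. \qed

\subsection{Proof of Lemma~\ref{lem:mart}}\label{sec:l3}
We may assume $\kappa_f>0$. The sequence $\Hh_f^{A_k}(s)-\ex H_f(s)$ is a
martingale in $k$, bounded by $\sqrt{\kappa_f}$. Orthogonality of its
increments gives the first claim. Burkholder's inequality~\cite{Bur} states
that multiplying the increments of a martingale by predictable numbers in
$[-1,1]$ increases its $L^p$ norm by a factor of at most $p-1$, for $p\ge2$.
Thus $\ex|\varphi|^p\le(p\sqrt{\kappa_f})^p$ for all integers $p\ge1$. Since
$p^p/p!\le3^p$, the variable $\chi:=|\varphi|/(6\sqrt{\kappa_f})$ satisfies
$\ex\exp\chi\le2$.

The relative entropy between the laws of the data under the drifts $g$ and $H$
is $\frac12\|g-H\|^2$. The variational formula for relative entropy gives
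\begin{align*}
  \Ew_g\chi\le\tfrac12\|g-H\|^2+\zeta,\qquad\zeta:=\log\Ew_H\exp\chi\ge0 .
\end{align*}
As $\ex\exp\zeta\le2$, we have $\ex\zeta^2\le2$. Taking $L^2$ norms
proves~\eqref{eq:tilt}. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{sec:l4}
Let $\Gc$ be generated by $Z(0)$, all the marks, and all ring times other than
$s_k$. Given $\Gc$, the time $s_k$ is uniform on $O:=(s_{k-1},s_{k+1})$. Let
$p_s$ be the density of the data given $\Gc$ and $s_k=s$, with respect to
Wiener measure. Moving $s_k$ from $s$ to $s'$ changes only $Z_j$, and only
between these two times. So the Cameron--Martin formula gives
\begin{align*}
  \ex\big[p_s(X)/p_{s'}(X)\,\big|\,\Gc,\,s_k=s\big]\le\exp(\kappa|s-s'|).
\end{align*}
The density of $s_k$ given $\Gc$ and $X$ is
$q(s)=p_s(X)/\int_Op_{s'}(X)\,ds'$. For $s\in O$, choose an interval
$O_s\subset O$ that contains $s$ and has length $u:=\min\{|O|,1/\kappa\}$. By
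Jensen's inequality,
\begin{align*}
  q(s)\le\frac1{u^2}\int_{O_s}\frac{p_s(X)}{p_{s'}(X)}\,ds'.
\end{align*}
Consequently,
\begin{align*}
  \ex\Big[\int_Oq^2\,\Big|\,\Gc\Big]=\ex[q(s_k)\mid\Gc]
  \le\frac3u\le3\Big(\kappa+\frac1{|O|}\Big).
\end{align*}
The length $|O|$ is a sum of two independent exponentials of rate $\rho_j$. It
is independent of $s_{k-1}$, and $\ex|O|^{-1}=\rho_j$. The lemma follows by
applying the Cauchy--Schwarz inequality to
$\ex\,\psi(s_k)=\ex\big[1\{s_{k-1}\le T\}\int_O\psi q\big]$. \qed

\section{Proof of Proposition~\ref{prop:joint}}\label{sec:joint}
Perturbing the private data tilts the posterior, and the one-node marginals of
the tilted posteriors determine the joint law. We make this quantitative.
Below, $C$ denotes constants that depend only on $K$ and $\ell$.

Let $B:=B(j,\ell)$, so that $|B|\le C$. Let $\pi$ and $\pi'$ be the posteriors
of the hidden path given $\Fc_t$ and $\Fc_t^{j,r}$, defined for all data by
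Bayes' formula. Put
\begin{align*}
  \eta_j^2:=\sum_{i\in B}\ex\big(\pi[Z_i(t)]-\pi'[Z_i(t)]\big)^2 .
\end{align*}
For $i\in B$ we have $\Fc^{i,r-\ell}_t\subset\Fc_t^{j,r}$, and each $i$ lies in
at most $C$ of the balls. Corollary~\ref{cor:cp} therefore gives
$d^{-1}\sum_j\eta_j^2\le C/(r-\ell+1)$.

Fix $\delta\in(0,t)$ and $v\in[0,1]^B$. For each $i\in B$, add the drift
$v_i/(\delta\sqrt{\kappa_i})$ to the private stream $X_i$ during
$[t-\delta,t]$. This tilts both posteriors by
\begin{align*}
  \exp\sum_{i\in B}v_i\bar Z_i,\qquad
  \bar Z_i:=\frac1\delta\int_{t-\delta}^tZ_i(s)\,ds .
\end{align*}
The law of the perturbed data has a density with respect to the original law,
with second moment at most $\exp(C/\delta)$. By the Cauchy--Schwarz inequality,
the means of $Z_B(t)$ under the two tilted posteriors are at expected $\ell_1$
distance at most $C\exp(C/\delta)\,\eta_j$.

We have $\bar Z=Z_B(t)$ unless a node of $B$ changes during $[t-\delta,t]$.
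This event has expected posterior probability at most $C\delta$, under both
$\pi$ and $\pi'$. All tilting factors lie between $1$ and $C$. So replacing
$\bar Z$ by $Z_B(t)$ in the tilt moves the tilted means by at most $C\delta$ in
expectation. Let $\Phi$ and $\Phi'$ be the moment generating functions of
$Z_B(t)$ under $\pi$ and $\pi'$. We have shown that, for every $v\in[0,1]^B$,
\begin{align*}
  \ex\big\|\nabla\log\Phi(v)-\nabla\log\Phi'(v)\big\|_1
  \le C\big(\exp(C/\delta)\,\eta_j+\delta\big).
\end{align*}
Both functions equal $1$ at the origin and lie in $[1,C]$ on the cube.
Integrating along segments gives a bound of the same form for
$\ex|\Phi(v)-\Phi'(v)|$.

The matrix $(\exp\langle v,z\rangle)_{v,z\in\{0,1\}^B}$ is a tensor power of an
invertible $2\times2$ matrix. Inverting it, we obtain
\begin{align*}
  \ex\big\|y_{j,\ell}(t)-y^r_{j,\ell}(t)\big\|_1
  \le C\big(\exp(C/\delta)\,\eta_j+\delta\big).
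\end{align*}
Average over $j$, let $r\to\infty$, and then let $\delta\to0$. \qed

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Both appendices use Duncan's formula~\cite{Dun}: the mutual information between
a bounded signal and its observation in independent white noise is half the
time integral of the mean squared filtering error.

All the examples live on a $k$-regular graph of girth greater than $2r+2$. Each
edge $uv$ carries one sensor, with $h_{uv}=\sqrt\theta\,z_uz_v$. There are
$kd/2$ sensors, and every set $A(e,r)$ forms a tree.

\medskip\noindent\emph{Part (ii).}
Take $\theta=1$. First let the $Z_j$ be independent uniform signs that never
change and are not revealed. The total information is at most $d\log2$. On a
tree, the products $Z_uZ_v$ are independent, so the local filter for $e$ uses
only $X_e$. Half its integrated error on $[0,T]$ is $I(Z_uZ_v;X_e)$, which
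tends to $\log2$ as $T\to\infty$. With $k=3$ and a large fixed $T$, Duncan's
formula bounds $\int_0^T\Gap(r,t)\,dt$ below by a positive constant that does
not depend on $r$. Hence $\Gap(r,t)\ge c$ for some $t\le T$.

In discrete time, consider the stationary chain that draws fresh signs at every
step, observed in Gaussian noise with signal-to-noise ratio $t$. Its first step
is exactly the preceding problem at time $t$, even when the initial state is
known.

Finally, let each node start at $0$ and move permanently to a uniform sign
$\sigma_j$ at an exponential time $\lambda_j$ of rate one. Even if all the
$\lambda_j$ are revealed to the local filter, half its integrated error tends
to $\log2$ per edge, uniformly in $k$ and $r$. The pair
$(\sigma_j,\lceil k\lambda_j\rceil)$ has entropy at most
$\log2+1+\log(k+1)$. These pairs determine each drift outside a time interval
of length $1/k$, and to within $1$ inside it, so the remaining information is
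at most $d/4$. The total information is therefore at most $d(2+\log(k+1))$. For
large $k$ this is less than $\frac12kd\log2$, and we conclude as before.

\medskip\noindent\emph{Part (i).}
Let the $Z_j$ be uniform signs, each resampled at rate one. Put $a:=128$ and
$\theta:=a/k$, so that $\kappa=512$. Let $T_0:=12(r+2)$.

We first bound the error of the exact filter. Since the nodes are independent,
\begin{align*}
  I(Z;X\mid Z(0))\le\sum_jI\big(Z_j;X\mid Z(0),(Z_i)_{i\ne j}\big).
\end{align*}
Given the other nodes, the sensors at $j$ amount to one sensor with drift
$\sqrt a\,Z_j$. Given its initial value, $Z_j$ has the mean and covariance of
an Ornstein--Uhlenbeck process. So the best linear filter has error $p(t)$,
where $\dot p=2-2p-ap^2$ and $p(0)=0$, and therefore $p\le\sqrt{2/a}=1/8$. The
information on $[0,T_0]$ is thus at most $adT_0/16$. It also equals
$\frac{ad}4\int_0^{T_0}m(t)\,dt$, where $m(t)$ is the exact filtering error of
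$Z_uZ_v$, averaged over the edges. Hence $m(T)\le1/2$ for some
$T\in[T_0/2,T_0]$.

We claim that, for large $k$, every edge $e=uv$ and every $T\in[T_0/2,T_0]$
satisfy
\begin{align}\label{eq:overlap}
  \ex\Big(\ex\big[Z_u(T)Z_v(T)\,\big|\,\Fc_T^{A(e,r)}\big]\Big)^2\le\tfrac14 .
\end{align}
The local error is then at least $3/4$, and $\Gap(r,T)\ge a/8=16$ follows.

We use the information-percolation bound~\cite[Theorem~3.6]{AB}. Suppose that a
finite graph carries independent uniform signs $\sigma$, and that the product
along each edge is observed through an independent symmetric channel. Then
$\ex(\ex[\sigma_x\sigma_y\mid\text{data}])^2$ is at most the probability that
$x$ and $y$ are connected in a bond percolation. Each edge is open with
probability equal to the same quantity computed for that edge alone.

By symmetry, assume $Z(0)\equiv1$. Let $\delta=T/n$, and replace $Z(s)$ by
$Z(\delta\lceil s/\delta\rceil)$ in the drifts. As $n\to\infty$, the joint law
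of $Z(T)$ and the data converges in total variation, so it is enough to bound
the discretized model. Form a graph on the pairs $(b,i)$, with $b$ a vertex of
the tree $A(e,r)$ and $0\le i\le n$, and identify all the $(b,0)$ to one vertex
$o$. Vertical edges join $(b,i-1)$ to $(b,i)$ and carry binary symmetric
channels of correlation $\exp(-\delta)$. Horizontal edges are copies of the
tree edges at heights $1,\dots,n$, and carry Gaussian channels with
signal-to-noise ratio $\theta\delta$. The vertical edges form a spanning tree,
so a change of signs makes all their outputs $+1$. The spins, multiplied by the
spin at $o$, then follow our Markov prior, and the bound applies. Vertical
edges are open with probability $\exp(-2\delta)$. Horizontal edges are open
with probability
$\ex\tanh(\theta\delta+\sqrt{\theta\delta}\,\xi)\le\theta\delta$, where $\xi$
is standard normal.

Call a tree edge used if one of its copies is open, and doubly used if at least
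two are. The probability that $e$ is used, or that a doubly used edge can be
reached from $u$ or $v$ through used edges, is at most
\begin{align*}
  \theta T_0+2\sum_{l=1}^rk^l(\theta T_0)^{l+1}.
\end{align*}
This tends to zero as $k\to\infty$. Outside this event, a self-avoiding open
path from $(u,n)$ to $(v,n)$ must pass through $o$, and until then its
horizontal steps all lead away from $u$. This initial part has $l\le r$
horizontal steps and vertical length $s\ge T$, measured in units of time. It is
open with probability at most $(\theta\delta)^l\exp(-T-s)$. Summing over the
tree paths and over the heights of the horizontal steps gives at most
\begin{align*}
  \exp(-T)\sum_{l=0}^r\Big(a\delta\sum_{i\in\mathbb{Z}}\exp(-\delta|i|)\Big)^l
  \ \xrightarrow[\delta\to0]{}\ \exp(-T)\sum_{l=0}^r256^l\le\exp(-6).
\end{align*}
This proves~\eqref{eq:overlap}. \qed

\section{Proof of Proposition~\ref{prop:discrete}}\label{app:discrete}
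All $o(1)$ terms below are uniform over $\Nc(K)$. Write $\lambda$ for the
vector of change points. We use the fact that a Gaussian observation of a
Bernoulli$(p)$ variable, at signal-to-noise ratio $s$, carries information
$\frac s2p(1-p)+O(s^2)$, uniformly in $p$~\cite{GWSV}.

\medskip\noindent\emph{Comparing informations.}
Suppose that several observations are conditionally independent given
$\lambda$, and that one of them is replaced by another. If the two carry the
same information up to $\eps$ under every prior, then the total information
changes by at most $\eps$. This follows from the chain rule, by conditioning on
the remaining observations.

Consider one sensor, any prior, and $n\le N$. By~\eqref{eq:weak}, its first $n$
observations can be replaced one at a time by Gaussian ones, at a total cost
$o(1)$. These are equivalent to a continuous observation of the drift
$H'_e(t):=H_e(\delta\lceil t/\delta\rceil)$ on $[0,n\delta]$, and
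$\|H_e'-H_e\|^2\le K\delta$. Write $I(g)$ for the information in a continuous
observation of $g$, so that $I(g)\le\frac12\ex\|g\|^2$. Split the noise into
independent parts of variances $1-\eta$ and $\eta$. Data processing and
subadditivity give
\begin{align*}
  I(H'_e)\le I\Big(\frac{H_e}{\sqrt{1-\eta}}\Big)
  +I\Big(\frac{H'_e-H_e}{\sqrt\eta}\Big)
  \le I(H_e)+\frac{\eta KT}{2(1-\eta)}+\frac{K\delta}{2\eta}.
\end{align*}
The same holds with $H_e$ and $H_e'$ exchanged. Take $\eta=\sqrt\delta$, and
replace the sensors one at a time. For any $A$, any additional observation $Y$
that is conditionally independent of the others given $\lambda$, and any
$t\in[n\delta,(n+1)\delta]$, we obtain
\begin{align}\label{eq:swap}
  \big|I(\lambda;Y,X_A^1,\dots,X_A^n)-I(\lambda;Y,X_A[0,t])\big|\le|A|\,o(1).
\end{align}
Here we also used that the data on $[n\delta,t]$ carry information at most
$|A|K\delta$.

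\medskip\noindent\emph{The exact filter.}
Let $m_e^n(A)$ be the minimum mean squared error for $Z_e^n$, given the first
$n$ discrete observations in $A$. Let $m_e(A,t)$ be the corresponding error at
time $t$ in the continuous model. By Duncan's formula,~\eqref{eq:swap} with
$A=\Ec$, the chain rule and subadditivity,
\begin{align}
  \frac12\sum_e\kappa_e\int_0^Tm_e(\Ec,t)\,dt
  &\le\sum_{n=0}^{N-1}\sum_eI(\lambda;X_e^{n+1}\mid X^1,\dots,X^n)+d\,o(1)\notag\\
  &\le\frac\delta2\sum_{n=0}^{N-1}\sum_e\kappa_e\,m^n_e(\Ec)+d\,o(1).
  \label{eq:global}
\end{align}
The last step uses~\eqref{eq:weak} and $\pr(Z_e^{n+1}\ne Z_e^n)\le2K\delta$.

\medskip\noindent\emph{The local filter.}
Let $A=A(e,r)$, whose size is bounded, and let $Y=\sqrt s\,Z_e^n+\xi$ with
$\xi$ an independent standard normal. Subtract~\eqref{eq:swap} without $Y$
from~\eqref{eq:swap} with $Y$. This shows that the conditional informations of
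$Y$, given the discrete data and given the continuous data, differ by $o(1)$.
Each equals $s/2$ times the corresponding error for $Z_e^n$, plus $O(s^2)$.
Letting $s\to0$ slowly enough, we get
\begin{align*}
  m_e^n(A)=m_e(A,t)+o(1),\qquad t\in[n\delta,(n+1)\delta].
\end{align*}
Together with~\eqref{eq:global}, this gives
\begin{align*}
  \frac1{Nd}\sum_{n=0}^{N-1}\sum_e\kappa_e
  \big[m_e^n(A(e,r))-m_e^n(\Ec)\big]
  \le\frac1T\int_0^T\Gap(r,t)\,dt+o(1).
\end{align*}
Every term on the left is nonnegative. Keep only the private sensors, enlarge
$A(e,r)$ to all sensors in $B(j,r)$, and apply Theorem~\ref{thm:main}(c). \qed

\end{document}
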